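# Predicting Contagion From All Seed Sets Over Networks Using Active Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The parameters of a contagion model are usually inferred in order to predict outbreaks. However, errors on edges can compound along long paths, and there are exponentially many seed sets on which a prediction can fail. We show that in the independent cascade model, on any directed network, independent unbiased sampling errors are amplified by only a polylogarithmic factor. This holds simultaneously for the final infection probability of every node from every seed set, up to an inverse polynomial additive term. Consequently, for a known network with maximum indegree $\Delta_{\rm in}$ and edge probabilities at least a known $p_{\min}$, $\tilde O(\Delta_{\rm in}/(p_{\min}\epsilon^2))$ active queries suffice to predict the expected spread of all seed sets within a factor $1\pm\epsilon$, with high probability. This bound is optimal in the worst case up to logarithmic factors.

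**KEYWORDS:** Independent cascade model; Active inference; Query complexity; Percolation

## 1 INTRODUCTION

**Background and Motivation.** Adiga et al. [1] studied how to infer the edge probabilities of an independent cascade (IC) model from active queries. Their motivation was to forecast and optimize contagion, but their guarantees concern individual edges. Predictions were assessed by simulation, and were often accurate even when the edge estimates were coarse.

Edgewise guarantees cannot explain this. In a network with $n$ nodes, a relative error $\epsilon$ on each edge can change an infection probability by a factor $(1+\epsilon)^{n-1}$. Guarding against this multiplies the number of queries by about $n^2$. One expects independent errors to cancel for a fixed seed set. But seeds are often chosen after seeing the inferred model, and a union bound over all $2^n$ choices costs a factor of $n$. We show that neither loss is necessary.

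**Summary of Results.** The network is known and may have cycles. All results concern the final outcome of a cascade. The notation $\tilde O$ hides powers of $\log(n/(\epsilon\delta))$, where $\delta$ is the failure probability.

(1) We prove a stability theorem (Theorem 3.1). Suppose that each $p_e$ is estimated independently from $\tilde O(1/(p_e\epsilon^2))$ samples. Then, with probability $1-\delta$, the estimated model gives the infection probability of every node from every seed set with relative error $\epsilon$, plus an inverse polynomial additive term.

(2) Given a lower bound $p_{\min}$ on the edge probabilities, we obtain such a model from $\tilde O(\Delta_{\rm in}/(p_{\min}\epsilon^2))$ nonadaptive queries (Theorem 3.2).

(3) For small $p_{\min},\epsilon,\delta$, some networks require $\Omega(\Delta_{\rm in}\log(1/\delta)/(p_{\min}\epsilon^2))$ queries, even for adaptive algorithms that only predict the spread of single seeds (Theorem 3.3).

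**Related Work.** The closest guarantee is that of Chen et al. [5, Lemma 5 and Theorem 6]. Their analysis controls the spread of all seed sets with $O(n^2\log(n/\delta)/(p_{\min}\epsilon^2))$ samples per edge. For the estimated model, we replace $n^2$ by a polylogarithmic factor. Their analysis also covers adversarial errors, for which no such improvement is possible. Sensitivity to changes in network structure is studied in [2].

Other bounds apply to seed sets of size at most $k$. Averaging $\tilde O(kn/\epsilon^2)$ simulations gives relative error $\epsilon$ (see [10, 13]). For cascades of $\tau$ steps, $\tilde O(k\tau/\epsilon^2)$ simulations give error $\epsilon$ times the optimal spread [13, 16]. Reverse sampling [4] needs $\tilde O(k/\epsilon^2)$ samples per edge for influence maximization (see [13]). These bounds do not involve $p_{\min}$, but all grow linearly with $k$. Recent algorithms [14, 19] remove $k$ from the time needed to find one good seed set; they do not estimate the spread of every set. Learning from observed cascades, with error averaged over a distribution of seed sets, is studied in [11].

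Our proof uses several known ideas. Lemma 4.1 rests on the level-one inequality [17], proved by entropy as in [9]. Chains of pivotal edges are standard in percolation [8]. We split them as in randomized search trees [15], count records as in [6], dominate a covariance in the spirit of [12], and decouple by random subsets [7]. The new ingredients are the bounds in Lemmas 4.2–4.4, which hold for all seed sets at once.

**Organization.** Section 2 defines the problem. Section 3 states the stability theorem and derives the query bounds. Section 4 proves the stability theorem, and Section 5 lists open questions.

## 2 MODEL DESCRIPTION AND PROBLEM FORMULATION

Let $G(V,E)$ be a simple directed graph with $n\ge2$ nodes, $m$ edges and maximum indegree $\Delta_{\rm in}$. An edge $(u,v)$ has tail $u$ and head $v$.

**Independent Cascade (IC) model.** Each edge $e$ has a probability $p_e$. A newly infected node gets one chance to infect each out-neighbor, and succeeds independently with the probability of the connecting edge. We use the equivalent live-edge description [10]. A random set $\omega\subseteq E$ of *live* edges contains each $e$ independently with probability $p_e$. A seed set $S$ infects $t$, written $S\to t$, if a live path (possibly of length zero) leads from $S$ to $t$. Define
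$$f_p(S,t)=\Pr(S\to t),\qquad \sigma_p(S)=\sum_{t\in V}f_p(S,t).$$

**Active query model.** As in [1], a query assigns state 0 or 1 to each node. Nodes in state 1 are treated as newly infected. The response is the configuration after one step, generated with fresh randomness.

**Problem 2.1 (PredictIC).** *Given $G$, query access to an IC model $p$, and $\epsilon,\beta,\delta\in(0,1)$, use few queries to find $\hat p\in[0,1]^E$ such that, with probability at least $1-\delta$,*
$$|f_{\hat p}(S,t)-f_p(S,t)|\le\epsilon f_p(S,t)+\beta\quad\text{for all }S\subseteq V,\ t\in V.\tag{1}$$

For $\beta=\epsilon/n$, (1) implies $|\sigma_{\hat p}(S)-\sigma_p(S)|\le2\epsilon\sigma_p(S)$ for all $S$. So under any constraint on the seeds, an $\alpha$-approximate maximizer of $\sigma_{\hat p}$ is a $(1-4\epsilon)\alpha$-approximate maximizer of $\sigma_p$. Throughout, $L=\ln(2n/(\beta\delta))$.

## 3 RESULTS FOR THE IC MODEL

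**Overview.** We first specify the errors that the IC model tolerates. We then design queries that produce such errors, and prove a lower bound.

**Independent errors.** A random vector $\xi\in\mathbb R^E$ is a *$\rho$-noise for $p$* if its coordinates are independent and
$$\mathbb E\exp(\lambda\xi_e)\le\exp\big(\lambda^2\rho^2(1-p_e)\big)\quad\text{for all }e\text{ and }|\lambda|\le1/\rho.\tag{2}$$
For example, let $\hat p_e$ be the mean of $N_e\ge1/(p_e\rho^2)$ independent Bernoulli($p_e$) samples, where $\rho\le1$. Then $\xi_e=\hat p_e/p_e-1$ satisfies (2). This follows by applying $\exp(y)\le1+y+y^2$, valid for $|y|\le1$, to each sample.

**Theorem 3.1.** *There is an absolute constant $c_0>0$ with the following property. Let $\hat p\in[0,1]^E$ be given by $\hat p_e=p_e(1+\xi_e)$, where $\xi$ is a $\rho$-noise for $p$ and $\rho\le c_0\epsilon/L^4$. Then (1) holds with probability at least $1-\delta$.*

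The proof appears in Section 4.

**Our approach.** A query *isolates* $(u,v)$ if $v$ is in state 0 and $u$ is its only in-neighbor in state 1. The response at $v$ is then a sample of that edge. The fan-out colorings of [1] need not isolate edges, since an edge of another color may join a tail to a head within a color class. We use random queries instead.

**Algorithm 1: ApproxPredictIC**$(G,p_{\min},\epsilon,\beta,\delta)$

1. Let $N=\lceil C_0L^8/(p_{\min}\epsilon^2)\rceil$, for a large absolute constant $C_0$.
2. Issue $6(\Delta_{\rm in}+1)N$ independent queries. In each, set every node to 1 independently with probability $1/(\Delta_{\rm in}+1)$.
3. If some edge is isolated fewer than $N$ times, report failure.
4. Let $\hat p_{(u,v)}$ be the mean response at $v$ over the first $N$ queries isolating $(u,v)$.

**Theorem 3.2.** *If every $p_e\ge p_{\min}>0$, Algorithm 1 solves PredictIC with $O(\Delta_{\rm in}L^8/(p_{\min}\epsilon^2))$ queries.*

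*Proof.* With $r=1/(\Delta_{\rm in}+1)$, a query isolates a given edge with probability at least $r(1-r)^{\Delta_{\rm in}}\ge r/3$. By the Chernoff bound, Step 3 fails with probability at most $m\exp(-N/4)\le\delta/2$. Condition on queries that pass Step 3. Edges isolated by the same query have different heads, so all samples used are independent. Apply Theorem 3.1 with $\rho=(Np_{\min})^{-1/2}$ and failure probability $\delta/2$. □

**Bounds on the optimal number of queries.**

**Theorem 3.3.** *Let $\Delta\ge1$ be an integer, $p_{\min}\le1/4$, $\epsilon\le1/20$ and $\delta\le1/8$. There is a network with maximum indegree $\Delta$ and $O(\Delta+1/p_{\min})$ nodes for which the following holds. Suppose that, for every $p\in[p_{\min},1]^E$, an adaptive algorithm using at most $K$ queries estimates all values $\sigma_p(\{u\})$ within a factor $1\pm2\epsilon$, with probability at least $1-\delta$. Then*
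$$K\ge\frac{\Delta\ln(1/(4\delta))}{400\,p_{\min}\epsilon^2}.$$

*Proof.* Write $\pi=p_{\min}$. Nodes $u_1,\dots,u_\Delta$ have edges to a node $v$, which has edges of probability 1 to $\lceil1/\pi\rceil$ further nodes. In model 0, each $(u_i,v)$ has probability $\pi$. Model $i$ raises the probability of $(u_i,v)$ to $\pi(1+10\epsilon)$. This multiplies $\sigma(\{u_i\})$ by at least $1+5\epsilon>(1+2\epsilon)/(1-2\epsilon)$. So the algorithm distinguishes model 0 from model $i$ with error at most $\delta$. By the Bretagnolle–Huber inequality [18], the Kullback–Leibler (KL) divergence between the two transcript distributions is at least $\ln(1/(4\delta))$.

A query is informative only if $v$ is in state 0 and $k\ge1$ of the $u_i$ are in state 1. In model 0, $v$ then stays in state 0 with probability $r=(1-\pi)^k$. In the $k$ affected models this probability is $r(1-d)$, where $d=10\epsilon\pi/(1-\pi)\le1/6$. Bounding KL divergence by $\chi^2$ divergence, the query contributes at most
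$$k\cdot\frac{2rd^2}{1-r}\le\frac{2d^2}{\pi}\le400\pi\epsilon^2$$
in total over all $i$. Here we used $1/r\ge1+k\pi$. The chain rule now gives $\Delta\ln(1/(4\delta))\le400\pi\epsilon^2K$. □

## 4 STABILITY OF THE IC MODEL

### 4.1 Overview and Preliminaries

To first order, the error in $f_p(S,t)$ is the expected total noise on the edges whose removal would disconnect $S$ from $t$. This is small for one seed set (Lemma 4.1). We show that it remains small on the part that an arbitrary seed set shares with a fixed reference set (Section 4.2). We then cover the arbitrary set by logarithmically many such parts on average (Section 4.3), and integrate the resulting bound (Section 4.4).

**Notation.** Fix a target $t$, probabilities $p\in[0,1]^E$, a $\rho$-noise $\xi$ for $p$, and a number $\Lambda\ge\ln(2n)$. Put $\gamma=4\rho\Lambda$ and assume $\gamma\le1$. The symbols $\Pr$ and $\mathbb E$ refer to $\omega$, and $\mathbb E_\xi$ refers to the noise. We write $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$ and $\xi(Q)=\sum_{e\in Q}\xi_e$. The sets $\omega+e$ and $\omega-e$ are $\omega$ with $e$ added and removed. The $j$th harmonic number is $H_j$.

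We write $\mathrm{Err}(k)$ for a nonnegative function of $\xi$ that **does not depend on the seed set $S$** and has expectation at most $k\exp(-\Lambda)$. Adding such terms adds their parameters. Averaging them, with weights independent of $S$ and $\xi$, preserves the parameter.

A *cell* is an event that fixes the states of some edges; the other edges are *free*. Cells of probability zero are ignored. Conditioned on a cell, $\omega$ has a product distribution. So the following hold for events $A,A'$ that are increasing in the free edges.

- **Harris inequality [8].** $\Pr(A\cap A')\ge\Pr(A)\Pr(A')$.
- **BK inequality [3].** The probability that two disjoint sets of live free edges force $A$ and $A'$, respectively, is at most $\Pr(A)\Pr(A')$.

**Lemma 4.1.** *Let $\mathcal C$ be a cell, let $A\subseteq\mathcal C$ be increasing in the free edges, and let $e_0$ be an edge. For $\omega\in A$, let $Q(\omega)$ be a set in which every edge other than $e_0$ is a free edge $e$ with $\omega-e\notin A$. If these objects do not depend on $S$ or $\xi$, then*
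$$\big|\mathbb E[\xi(Q);A\mid\mathcal C]\big|\le\gamma\Pr(A\mid\mathcal C)+\mathrm{Err}(1).$$
*In particular, $|\xi_e|\le\gamma+\mathrm{Err}(1)$ for each edge $e$.*

*Proof.* Let $\alpha=\Pr(A\mid\mathcal C)>0$. For free $e$, let $z_e=\Pr(\omega-e\notin A\mid A)$. Then $\Pr(e\notin\omega\mid A)=(1-p_e)(1-z_e)$. Write the KL divergence of this marginal from Bernoulli($p_e$) as a sum of two nonnegative terms of the form $q'\ln(q'/q)-q'+q$. The term for the non-live state is
$$(1-p_e)\big[(1-z_e)\ln(1-z_e)+z_e\big]\ge(1-p_e)z_e^2/2.$$
Relative to a product measure, the marginal divergences sum to at most the joint divergence, which is $\ln(1/\alpha)$.

Put $y_e=\Pr(e\in Q\mid A)$ and $h=\max\{\Lambda,\ln(1/\alpha)\}$. We obtain $\sum_e(1-p_e)y_e^2\le2h+1\le3h$. By (2), $X=\sum_ey_e\xi_e$ satisfies $\mathbb E_\xi\exp(\pm X/\rho)\le\exp(3h)$. Hence $\mathbb E_\xi(|X|-4\rho h)^+\le2\rho\exp(-h)$.

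The quantity to be bounded is $\alpha|X|\le\gamma\alpha+\alpha(|X|-\gamma)^+$. The last term has expectation at most
$$2\rho\exp(-\Lambda)+4\rho\alpha(h-\Lambda)\le4\rho\exp(-\Lambda)\le\exp(-\Lambda).$$
For the final claim, take $A=\mathcal C$ and $Q=\{e_0\}=\{e\}$. □

**Pivotal edges.** Let $D_e$ be the set of nodes that reach $t$ in $\omega-e$. If $S\to t$, let $\mathrm{Piv}(S)=\{e:S\cap D_e=\emptyset\}$; otherwise let $\mathrm{Piv}(S)=\emptyset$. Russo's formula [8] states that
$$p_e\,\partial f_p(S,t)/\partial p_e=\Pr(e\in\mathrm{Piv}(S)).\tag{3}$$

Suppose that pivotal edges $e'$ and $e$ occur in this order on a simple live path from $S$ to $t$. Any live path to $t$ avoiding $e$ must avoid $e'$, since otherwise $S$ could bypass $e$. Thus $D_e\subseteq D_{e'}$, and the tail of $e$ shows that the inclusion is strict.

Write $e\prec e'$ when $D_e\subsetneq D_{e'}$. Then $\mathrm{Piv}(S)$ is a chain under $\prec$, starting at the edge nearest to $t$. Moreover, $\mathrm{Piv}(S)\cap\mathrm{Piv}(S')$ is an initial part of both chains.

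### 4.2 One Reference Seed Set

**Lemma 4.2.** *Fix $Z\subseteq V$. For all $S\subseteq V$,*
$$\big|\mathbb E[\xi(\mathrm{Piv}(Z));S\to t]\big|\le7\gamma(1+2H_n)\Pr(Z\to t,\,S\to t)+\mathrm{Err}(O(n^8)).$$

*Proof.* Add nodes $z^*,z,t^*$ and edges $b_0=(z^*,z)$, $a_0=(t,t^*)$ and $(z,v)$ for $v\in Z$. The new edges have probability 1 and noise 0. In this proof, $D_e$ refers to the target $t^*$, and $F_e$ is the set of nodes reached from $z^*$ in $\omega-e$. The *chain* is the set of pivotal edges for $z^*\to t^*$. When nonempty, it runs from $a_0$ to $b_0$, and its total noise is $\xi(\mathrm{Piv}(Z))$.

**Step 1: Segments and their cells.** Rank all edges, with $a_0$ and $b_0$ first. Chain edges $a\prec b$ form a *segment* if all chain edges strictly between them are ranked after both. Call this event $A_{ab}$.

The segments form a binary tree with root $(a_0,b_0)$. A segment with no interior chain edge is a leaf. Any other segment splits at its first-ranked interior edge $x$ into the children $(a,x)$ and $(x,b)$. Let $W_{ab}$ be the total noise on the chain edges $e$ with $a\preceq e\prec b$.

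The *$(a,b)$-cell* of $\omega$ fixes all edges with head in $D_a$ or tail in $F_b$. These states determine $D_a$ and $F_b$, so the $(a,b)$-cells partition the sample space.

Consider such a cell that meets $A_{ab}$. In it, $D_a$ and $F_b$ are disjoint, $b$ is the only live edge leaving $F_b$, and $a$ is the only live edge entering $D_a$. Let $M$ be the subgraph induced on the remaining nodes. Its edges are free, and it contains the head $s$ of $b$ and the tail $u$ of $a$.

Throughout the cell, $z^*\to t^*$ if and only if $s$ reaches $u$ in $M$. In that case, the parts of the chain $\preceq a$ and $\succeq b$ are fixed by the cell. Between them lie the pivotal edges of the $s$–$u$ connection in $M$. In particular, $A_{ab}$ is increasing within the cell.

**Step 2: A telescoping sum.** Let $\Phi$ indicate $S\to t$. Let $\Psi_{ab}$ indicate that $S$ reaches $t^*$ or the tail of $b$ in $\omega\setminus\{a,b\}$. Let $\psi_{ab}$ be the conditional expectation of $\Psi_{ab}$ given the $(a,b)$-cell. On $A_{ab}$ we have $\Psi_{ab}\le\Phi$. Since $\psi_{a_0b_0}=0$, telescoping from the root to each leaf gives
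$$\xi(\mathrm{Piv}(Z))\,\Phi=\sum_{\text{leaves }(a,b)}\xi_a(\Phi-\psi_{ab})+\sum_{\text{non-leaves }(a,b)}\ \sum_{\text{children }c}W_c(\psi_c-\psi_{ab}).\tag{4}$$

Fix $a,b$ and an $(a,b)$-cell $\mathcal C$ meeting $A=A_{ab}$. Until Step 6, everything is conditioned on $\mathcal C$. Put
$$\psi=\psi_{ab},\qquad \mathrm{Hit}=\{S\cap D_a=\emptyset,\ S\cap D_b\ne\emptyset\},\qquad\kappa=\Pr(A\cap\mathrm{Hit}).$$
We claim that the expected contribution of $(a,b)$ to (4) has absolute value at most
$$7\gamma\kappa+\mathrm{Err}(O(n^4)).\tag{5}$$
If $S$ meets $D_a$, then $\Phi=\psi=\psi_c=1$ and the contribution is zero. So assume that $S$ misses $D_a$. We use the following observation.

> (∗) On $A\setminus\mathrm{Hit}$, if $\Phi=1$, then some live path from $S$ to the tail of $b$ avoids $a$, $b$ and all edges of live $s$–$u$ walks in $M$.

Indeed, $S$ misses $D_b$. So a simple live path from $S$ to $t^*$ uses $b$ and visits no node of $D_b$ before doing so. All the listed edges have their heads in $D_b$.

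**Step 3: Leaves.** Let $A^0\subseteq A$ be the increasing event that $(a,b)$ is a leaf, and let $A^1=A\setminus A^0$. The Harris inequality gives $\mathbb E[\Phi-\psi;A]\ge0$ and $\mathbb E[\Phi-\psi;A^0]\ge0$. When $A^0$ occurs, the edges of the live $s$–$u$ paths force it. So (∗) and the BK inequality give $\mathbb E[\Phi;A^0\setminus\mathrm{Hit}]\le\psi\Pr(A^0)$. Therefore
$$0\le\mathbb E[\Phi-\psi;A^0]\le\kappa,\qquad\mathbb E[\psi-\Phi;A^1]\le\kappa.\tag{6}$$
The leaf term thus contributes at most $\gamma\kappa+\mathrm{Err}(1)$.

**Step 4: Comparing a child with its parent.** On $A^1$, let $x$ be the splitting edge. We treat the two children $c$ separately. Let $B$ consist of $x$ and all edges on live walks in $M-x$ that cross the *other* child. For $c=(x,b)$, these are the walks from the head of $x$ to $u$. For $c=(a,x)$, they are the walks from $s$ to the tail of $x$.

The $c$-cell $\mathcal C'$ of $\omega$ lies in $\mathcal C$, determines $B$, and fixes the edges of $B$. Within $\mathcal C'$, the event that $(a,b)$ is a segment splitting at $x$ is exactly $A_c$. Define
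$$\Psi^B(\omega)=\Psi_{ab}(\omega\setminus B),\qquad\chi=\mathbb E[\Psi^B\mid\mathcal C'].$$

On $\mathcal C'$ we have $\Psi^B\le\Psi_c$. This is immediate for $c=(x,b)$. For $c=(a,x)$, a path ending at the tail of $b$ extends through $b$ and $B-x$ to the tail of $x$. Hence $\chi\le\psi_c$.

In each cell $\mathcal C'$, apply the Harris inequality to $\Psi_c$ and $A_c$. Also apply the BK inequality to $\Psi^B$ and $A_c$, using (∗). Summing over the cells gives
$$\mathbb E[\psi_c;A^1]\le\mathbb E[\Phi;A^1]\le\mathbb E[\chi;A^1]+\kappa.$$
Together with (6), this yields
$$\mathbb E[\psi_c-\chi;A^1]\le\kappa,\qquad\mathbb E[\psi-\chi;A^1]\le2\kappa.\tag{7}$$

**Step 5: A nonnegative replacement for $\psi-\chi$.** The difference $\psi-\chi$ takes both signs, so (7) does not yet suffice. Fix values of $x$ and $B$, and let $\mathcal E\subseteq A^1$ be the event that they occur. First let $c=(x,b)$. Then $\mathcal E=\{B\subseteq\omega\}\cap\mathcal D\cap\mathcal J$, for the following events in $M-x$.

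- $\mathcal D$: there is no live $s$–$u$ path, and every live walk from the head of $x$ to $u$ uses only edges of $B$. This event is decreasing.
- $\mathcal J$: $s$ reaches the tail of $x$, and all pivotal edges of this connection are ranked after $x$. This event is increasing.

Condition on $B\subseteq\omega$ and reveal the $c$-cell by a backward search. At each step, test the first-ranked edge whose state is unknown and whose head is already known to lie in $D_x$. Let $Y_j$ be the conditional expectation of $\Psi^B$ after $j$ tests. Then $Y_0\le\psi$, since $\Psi^B\le\Psi_{ab}$ and $\Psi^B$ ignores the states of $B$. The final value of $Y_j$ is $\chi$. If test $j$ examines $e$, monotonicity of $\Psi^B$ gives
$$Y_j-Y_{j-1}=d_j(\mathbf 1_{e\in\omega}-p_e),$$
where $d_j\in[0,1]$ is determined by the earlier tests.

Let $U$ be either $\mathbf 1_{\mathcal E}$ or $W_c\mathbf 1_{\mathcal E}$. For every $\omega$ consistent with the earlier tests,
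$$U(\omega+e)=U(\omega-e)\,\mathbf 1[\omega+e\in\mathcal D].\tag{8}$$
Both sides vanish if $\omega+e\notin\mathcal D$. Otherwise $\omega-e\in\mathcal D$ as well, and $z^*$ cannot reach $t^*$ in $\omega+e$ without $x$. As the head of $e$ is in $D_x$, no live path from $s$ in $M-x$ uses $e$. So $e$ affects neither $\mathcal J$ nor $W_c$, which proves (8).

For $c=(a,x)$, exchange the roles of the two connections in $\mathcal D$ and $\mathcal J$. Search forward, testing edges whose tails are known to lie in $F_x$. If $\omega+e\in\mathcal D$, then no live path to $u$ in $M-x$ uses $e$, so (8) holds again.

In both cases, conditioned on the earlier tests,
$$\begin{aligned}\mathbb E[U(Y_{j-1}-Y_j)]&=d_jp_e(1-p_e)\,\mathbb E[U(\omega-e)-U(\omega+e)]\\&=d_jp_e\,\mathbb E\big[U(\omega)\mathbf 1[\omega+e\notin\mathcal D]\big].\end{aligned}$$
The second equality uses (8) and the fact that the last integrand vanishes when $e\in\omega$. Summing over the tests gives
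$$\mathbb E[U(\psi-\chi)]=\mathbb E[U\Theta],\qquad\Theta=w_0+\sum_ew_e\mathbf 1[\omega+e\notin\mathcal D].\tag{9}$$
Here $w_0=\psi-Y_0$, and $w_e=d_jp_e$ if $e$ is examined by test $j$, with $w_e=0$ for untested edges. These coefficients lie in $[0,1]$ and are constant on each cell $\mathcal C'$.

Sum (9) over $x$ and $B$. The choice $U=\mathbf 1_{\mathcal E}$ and (7) give $\mathbb E[\Theta;A^1]\le2\kappa$. The other choice gives
$$\mathbb E[W_c(\psi_c-\psi);A^1]=\mathbb E[W_c(\psi_c-\chi);A^1]-\mathbb E[W_c\Theta;A^1].$$

Within a cell $\mathcal C'$, both weights on the right are linear combinations, with coefficients in $[0,1]$, of the indicators of
$$A_c\qquad\text{and}\qquad A_c\cap\{\omega+e\notin\mathcal D\}.$$
These events are increasing and **do not depend on $S$**; only the coefficients do. Deleting an interior chain edge of $c$ destroys each of them. So Lemma 4.1 applies, with $e_0$ the first edge of $c$. Bounding the coefficients of the error terms by 1, and summing over $x$ and $e$, we obtain
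$$\begin{aligned}\big|\mathbb E[W_c(\psi_c-\psi);A^1]\big|&\le\gamma\,\mathbb E[\psi_c-\chi+\Theta;A^1]+\mathrm{Err}(O(n^4))\\&\le3\gamma\kappa+\mathrm{Err}(O(n^4)).\end{aligned}$$
The two children and the leaf term together give (5).

**Step 6: Summing over segments.** Average (5) over the cells and sum over $a,b$. The values $\kappa$ add up to the expected number of segments for which Hit occurs. There are no such segments unless $Z\to t$ and $S\to t$. In that case, there is exactly one gap between consecutive chain edges at which $S\cap D_e$ becomes nonempty. We are counting the segments that span this gap.

Now average over a uniformly random ranking of the edges other than $a_0,b_0$. The $j$th such chain edge on either side of the gap is an end of a spanning segment only if it is ranked first among the nearest $j$ on that side. This has probability $1/j$. Each spanning segment other than the root introduces one new end. So their expected number is at most $1+2H_n$. □

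**Lemma 4.3.** *Fix $Z\subseteq V$. For all $S\subseteq V$,*
$$\big|\mathbb E\,\xi(\mathrm{Piv}(S)\cap\mathrm{Piv}(Z))\big|\le\gamma(8+14H_n)\Pr(Z\to t,\,S\to t)+\mathrm{Err}(O(n^8)).$$

*Proof.* Let $Q=\{e\in\mathrm{Piv}(Z):S\cap D_e\ne\emptyset\}$. Then
$$\xi(\mathrm{Piv}(S)\cap\mathrm{Piv}(Z))=\xi(\mathrm{Piv}(Z))\mathbf 1_{S\to t}-\xi(Q).$$
Lemma 4.2 handles the first term.

For each edge $a$, partition the sample space into cells that fix the edges with head in $D_a$. Consider a cell in which $a\in\mathrm{Piv}(Z)$ is possible. There, this event equals the increasing event $Z\to t$. The cell fixes the pivotal edges $e\preceq a$ and their sets $D_e$, while the pivotal edges $e\succ a$ are free. Lemma 4.1 therefore applies to the set $\{e\in\mathrm{Piv}(Z):e\succeq a\}$, which does not depend on $S$.

Given $Z\to t$, the cell and $S$ determine whether $a$ is the least edge of $Q$. If it is, this set equals $Q$. Sum the main terms over the cells selected by $S$, and the error terms over all cells. This gives $|\mathbb E\,\xi(Q)|\le\gamma\Pr(Q\ne\emptyset)+\mathrm{Err}(m)$. Finally, $Q\ne\emptyset$ implies $Z\to t$ and $S\to t$. □

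### 4.3 All Seed Sets

As reference sets, we use the worst seed sets of independent copies of the noise.

**Lemma 4.4.** *Let $J=\lceil\exp(\Lambda/2)\rceil$ and $\Gamma=\gamma(9+14H_n)H_J=O(\rho\Lambda^3)$. Then*
$$R(\xi)=\max_{S\subseteq V}\Big(\big|\mathbb E\,\xi(\mathrm{Piv}(S))\big|-\Gamma\Pr(S\to t)\Big)$$
*is nonnegative and satisfies $\mathbb E_\xi R=O(n^{10}\exp(-\Lambda/2))$.*

*Proof.* Taking $S=\emptyset$ shows that $R\ge0$. Fix for now a list $Z_1,\dots,Z_J$ of seed sets. Say that $i$ *owns* $e$ if $i$ is the least index with $e\in\mathrm{Piv}(Z_i)$. Let $P_i(S)$ be the set of edges of $\mathrm{Piv}(S)$ owned by $i$. We claim that
$$|\mathbb E\,\xi(P_i(S))|\le\gamma(9+14H_n)\Pr(P_i(S)\ne\emptyset)+\mathrm{Err}(O(n^{10})).\tag{10}$$

For an edge $a$, let $F$ be the set of nodes reached from those $Z_j$, $j<i$, that miss $D_a$. Partition the sample space into cells that fix the edges with head in $D_a$ or tail in $F$. Consider a cell containing an outcome in which $a$ is the least edge owned by $i$. Then $t\notin F$. So throughout the cell, an earlier $Z_j$ reaches $t$ exactly when it meets $D_a$.

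Whenever $Z_i\to t$ in this cell, we have $a\in\mathrm{Piv}(Z_i)$. The pivotal edges $e\prec a$ and their sets $D_e$ are fixed, so these edges have earlier owners. Hence $i$ owns exactly the edges $e\succeq a$ of $\mathrm{Piv}(Z_i)$. Those with $e\succ a$ are exactly the free edges of $\mathrm{Piv}(Z_i)$, since their heads lie outside $D_a$ and their tails reach $t$.

If $S$ meets $D_a$, then $P_i(S)$ is empty on this cell. Otherwise, it is nonempty exactly when $S\to t$ and $Z_i\to t$. It then consists of $a$ and the free edges of $\mathrm{Piv}(S)\cap\mathrm{Piv}(Z_i)$. Apply Lemma 4.3 to the product measure on the cell, with the noise set to zero on fixed edges; condition (2) still holds. Add the bound $|\xi_a|\le\gamma+\mathrm{Err}(1)$. Averaging over the cells and summing over $a$ proves (10).

Let $S(\xi)$ attain the maximum defining $R(\xi)$, with ties broken in a fixed order. Now draw $Z_1,\dots,Z_J$ independently from the distribution of $S(\xi)$, and independently of $\xi$ and $\omega$. We need two facts.

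First, fix $S$ and $\omega$. The sets $\mathrm{Piv}(S)\cap\mathrm{Piv}(Z_j)$ are initial parts of one chain. So $P_i(S)\ne\emptyset$ only if the $i$th is strictly longer than all earlier ones. This has probability at most $1/i$. The expected number of nonempty sets $P_i(S)$ is thus at most $H_J\mathbf 1_{S\to t}$.

Second, fix only $\omega$. If $\mathrm{Piv}(S(\xi))$ has an unowned edge, then its last edge is not the last edge of any $\mathrm{Piv}(Z_j)$. The $J+1$ chains are independent and identically distributed. At most $m$ of them can have a last edge that no other chain has as its last edge. So this event has probability at most $m/(J+1)$. The unowned edges contribute at most $\sum_e|\xi_e|\le m+\mathrm{Err}(m)$.

Sum (10) over $i$ with $S=S(\xi)$, add the unowned edges, and average over the list and $\xi$. We obtain
$$\mathbb E_\xi R\le O(Jn^{10})\exp(-\Lambda)+\frac{m^2}{J+1}=O(n^{10}\exp(-\Lambda/2)).\qquad□$$

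### 4.4 Proof of Theorem 3.1

Let $\Lambda=C_1L$ for a large absolute constant $C_1$. Then choose $c_0$ small enough that $\gamma\le1$ and $\Gamma\Lambda\le\epsilon/2$. Fix $t$. Write $f_S(q)=f_q(S,t)$, $\eta=\hat p-p$ and $g_S(\theta)=f_S(p+\theta\eta)$.

The point $p+\theta\eta$ depends on the noise, so Lemma 4.4 does not apply there directly. Let $T$ contain each edge independently with probability $\theta<1$. Let $p^T$ equal $\hat p$ on $T$ and $p$ elsewhere. The function $f_S$ is multilinear, and $\partial_ef_S$ does not depend on coordinate $e$. Hence
$$g_S(\theta)=\mathbb E_Tf_S(p^T),\qquad(1-\theta)g_S'(\theta)=\mathbb E_T\sum_{e\notin T}\xi_e\,p_e\,\partial_ef_S(p^T).$$

Condition on $T$ and on the noise in $T$. The remaining noise, extended by zero on $T$, is a $\rho$-noise for $p^T$. By (3) and Lemma 4.4,
$$|g_S'(\theta)|\le\frac{\Gamma g_S(\theta)+R_\theta}{1-\theta}\quad\text{for all }S,$$
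where $R_\theta\ge0$ does not depend on $S$ and $\mathbb E_\xi R_\theta=O(n^{10}\exp(-\Lambda/2))$.

Let $\theta_1=1-\exp(-\Lambda)$ and $\bar R=\int_0^{\theta_1}R_\theta\,(1-\theta)^{-1}d\theta$. For large $C_1$,
$$\mathbb E_\xi\bar R=O(\Lambda n^{10}\exp(-\Lambda/2))\le\beta\delta/(4n).$$
By Markov's inequality, $\bar R\le\beta/4$ with probability at least $1-\delta/n$. In that case, Grönwall's inequality gives, for every $S$,
$$|g_S(\theta_1)-g_S(0)|\le(\exp(\Gamma\Lambda)-1)\,g_S(0)+\exp(\Gamma\Lambda)\bar R\le\epsilon g_S(0)+\beta/2.$$
Finally, $|g_S'|\le m$, so $|g_S(1)-g_S(\theta_1)|\le m\exp(-\Lambda)\le\beta/2$. A union bound over the $n$ targets proves (1). □

## 5 FUTURE WORK

We have not optimized the power of $L$ in Theorem 3.2, and its correct value is open. It is also open whether a similar guarantee holds for infection by a given deadline, where pivotal sets no longer intersect in initial parts of chains.

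Another direction is to predict the effect of removing nodes, as in vaccination. Theorem 3.1 does not extend to all choices of removed nodes. Consider $\ell$ stages in series, each with two parallel two-edge routes whose edges have probabilities $1-1/\ell$ and $1$. With at most $\sqrt\ell/2$ samples per edge, with probability at least $3/4$ every stage has a route that never failed. Keeping only one such route per stage gives an estimated end-to-end probability of 1, while the true value is $(1-1/\ell)^\ell<0.37$. It would be useful to identify the classes of interventions for which polylogarithmically many samples per edge still suffice.
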